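\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\title{\sc A $\sqrt{\log n}$ Gap between Solomonoff's Mixture and the Shortest Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff's universal prior $M$ sums over all programs that print the observed data. The minimum description length principle keeps only the shortest one. The cumulative logarithmic losses of the two predictors are the a priori complexity $\KM=-\log M$ and the monotone complexity $\Km$. Levin conjectured that they agree up to a constant. G\'acs refuted this, and Day raised the lower bound on the gap to about $\log\log n$ for strings of length $n$. We prove that the gap reaches $a\sqrt{\log n}$ for an absolute constant $a>0$, an exponential improvement. The bound holds over every finite alphabet, for every universal monotone machine, and after every initial string. The proof constructs a random order of requests under which an online coder cannot fill its code intervals almost completely. Consequences for infinite sequences and for prediction by minimum description length are given.
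\end{abstract}

\section{Introduction}

A Bayes mixture predicts nearly as well as any environment that it dominates. Solomonoff proved this for his universal prior $M$ \cite{Sol64,Sol78}, and Hutter obtained convergence and error bounds for general mixtures and finite alphabets \cite{Hut01}. A mixture never commits to a hypothesis. Among the directions proposed in \cite[Sec.~5.6]{Hut01} is to separate learning from prediction, as the minimum description length (MDL) principle does. The universal form of MDL, studied in \cite{Hut06}, replaces the sum over all programs by the single shortest program. How much is lost by this replacement?

In logarithmic loss, the answer on a string $x$ is $\Km(x)-\KM(x)$. Levin showed that this difference stays bounded along every sequence that is random for a computable measure, and he conjectured that it is bounded everywhere \cite{Lev73}. G\'acs disproved the conjecture \cite{Gac83}, with an extremely slowly growing lower bound for binary strings. Day improved the bound to $(1-o(1))\log\log n$ for strings of length at most $n$ \cite{Day11}. This is the best published lower bound known to us. The classical upper bound is $\log n+O(\log\log n)$. We prove that
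\[
 \max_{\ell(x)\le n}\,[\Km(x)-\KM(x)]\;\ge\;a\sqrt{\log n}
 \qquad\text{for all large }n.
\]

A monotone machine must give each string one contiguous interval of programs, and it must do so online. To save space, it has to fill the interval of $x$ almost completely with programs for extensions of $x$. We prevent this by posing the same dilemma at many scales. A few requests are withheld, and a coin decides whether they will be made later. A machine that fills the gaps early spoils intervals that it may still need. A machine that waits may get no further chance to fill them.

Section \ref{secSetup} describes the allocation game. Section \ref{secHoles} constructs the dilemma and shows that unfilled space survives it. Section \ref{secSep} derives the separation, and Section \ref{secGen} gives consequences. The game, and the idea of using one strategy as the moves of the next so that wasted space accumulates, are due to G\'acs and Day. The new ingredients are the random request order and its analysis.

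For background see Li and Vit\'anyi \cite{LV97}. The G\'acs--Day theorem is presented in \cite{SUV17}, and the game method is surveyed in \cite{MSV12}.

\section{Setup}\label{secSetup}

\subsection{Strings and Complexities}
Strings are over a finite alphabet containing $0$ and $1$. The length of $x$ is $\ell(x)$, and $\log$ has base $2$. Let $U$ be a universal monotone machine with binary programs. Then $\Km(x)$ is the least length of a program whose output begins with $x$. The prior $M(x)$ is the probability that the output on fair coin tosses begins with $x$, and $\KM(x):=-\log M(x)$.

We use two standard facts \cite{ZL70,LV97}. First, the relation ``the output on $p$ begins with $x$'' is enumerable, and comparable programs have comparable outputs. Second, $M$ dominates every enumerable semimeasure up to a constant factor.

\subsection{The Allocation Game}
A \emph{cell of height} $h\ge0$ is an interval $[j2^h,(j+1)2^h)$ with integer $j\ge0$. Trees have their root at the top, and ``below'' includes equality.

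A client requests distinct leaves of a complete binary tree, one at a time. Let $\#x$ be the number of requests so far below the node $x$. After each request, an \emph{allocator} gives every node a finite union of cells $A(x)$, subject to three rules.
\begin{itemize}
\item $A(x)$ never shrinks, and it contains $A(x')$ for all $x'$ below $x$.
\item Incomparable nodes have disjoint sets.
\item If $\#x\ge2^h$, then $A(x)$ contains a cell of height $h$.
\end{itemize}
The client wants $|A(\text{root})|$ to be much larger than the number of requests.

\subsection{Sand and Holes}
Most of the proof takes place in a simpler model, in which a leaf stands for a whole subgame. Fix a sufficiently large integer $\kappa$ and put $c:=2^\kappa$. Take a binary tree of height $m=2^{O(\kappa^2)}$, with leaves at height $0$. The exact value of $m$ is set in Section \ref{secTour}.

We \emph{call} leaves one at a time, each at most once. After each call an opponent chooses the \emph{sand} of that leaf. This is a finite union of half-open intervals, of total length at most $c$, disjoint from all earlier sand. The opponent is any fixed function of the sequence of calls. Points of sand are \emph{grains}, and uncovered points are \emph{holes}. A grain lies below a node if its leaf does. The sand below a node $z$ of height $h$ has length at most $\sigma(z):=c2^h$.

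A height $h\in[1,m]$ is \emph{admissible} if $h>t+c$ for every multiple $t<h$ of $c^2$. A \emph{pair} $(g,h)$ consists of a grain and an admissible height. Its \emph{node} is the node of height $h$ above $g$. Its \emph{cell} is the cell of height $h$ containing $g$, and $D(g,h)$ is the fraction of holes in that cell. The pair is \emph{pure} if all sand in its cell lies below its node. It is \emph{inside} a cell $C$ if its own cell is contained in $C$. Sets of pairs are measured by length in $g$ and by counting in $h$.

Purity, once lost, is never regained. We use two further observations throughout.
\begin{itemize}
\item If no leaf below the node of a pair is called during a period, and the pair is pure afterwards, then its cell has not changed.
\item A union of cells, each at least half covered by sand below $z$, has length at most $2\sigma(z)$. To see this, pass to the maximal cells.
\end{itemize}

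\subsection{Procedures and Fair Samples}\label{secFair}
A \emph{band} is an interval of heights $(t,t']$ whose ends are multiples of $c^2$. A \emph{procedure} on this band is run at a node of height $t'$. It calls some of the descendants of height $t$, its \emph{bottom nodes}, each at most once. A call may start further procedures below the called node. These finish before the caller continues. A run \emph{contains} the pairs whose height is in its band and whose grain is below its node.

Our procedures are random, use fresh coins in every run, and never look at the sand. A procedure has \emph{miss probability} at most $p$ if each bottom node is called with probability at least $1-p$. Procedures on adjacent bands are run \emph{in series} by letting each call of an upper one start the next lower one. The miss probability of a series is at most the sum of those of its members.

We need one sampling estimate. Put $\tau:=2^{-c/2}$, and let $C$ be a cell of height $t+c$. Suppose that nodes $z$ of height $t$ are marked one after another, each with probability $p$ independently of the past. Before the mark $\xi_z\in\{0,1\}$ is drawn, a set $G_z\subseteq C$ of sand below $z$ is specified. The sample $G=\bigcup_zG_z$ is \emph{unfair} if $|G|\ge\tau|C|$ and less than a fraction $p/2$ of $G$ lies below marked nodes.

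Since $|G_z|\le c2^t$, the process
\[
 \exp\Big(\sum_z\frac{|G_z|}{c2^t}\big((1-e^{-1})p-\xi_z\big)\Big)
\]
is a supermartingale. So $G$ is unfair with probability at most $\exp(-p2^{c/2}/8c)$.

Every sample used below has $p\ge2^{-O(\kappa^2)}$. It is specified by one of $2^{O(m)}$ runs, by one of the at most $c2^m/\tau$ cells of the given height that hold enough sand beforehand, and by $O(\kappa^2)$ further bits. Hence all samples are fair with probability $1-o(1)$ as $\kappa\to\infty$.

\section{Persistence of Holes}\label{secHoles}

We construct a procedure that calls almost every bottom node, but leaves the opponent little chance to fill the holes of pure cells. The analysis in this section assumes that all samples are fair. The parameters are
\[
 q:=400\kappa,\qquad k:=100q,\qquad N:=2^{5k},\qquad Y:=N^2,\qquad\delta:=c^{-17}.
\]

\subsection{Visits, Passes and Sweeps}
A \emph{pass} of order $j$ with parameter $p$ cuts its band into $N$ equal \emph{parts}. It runs in series, on these parts, visits of order $j$ with parameter $p$. Such a \emph{visit} proceeds as follows.
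\begin{enumerate}
\item Each bottom node is \emph{blocked} independently with probability $p$. In the remaining steps, calls to blocked nodes and repeated calls are ignored.
\item If $j=0$, all bottom nodes are called from left to right.
\item If $j>0$, a \emph{first pass} of order $j-1$ with parameter $4p/N$ is run. Then a coin is tossed. With probability $15/16$, a \emph{second pass} of order $j-1$ with parameter $1/(32N)$ follows.
\end{enumerate}
By induction a visit has miss probability at most $p+8p(\frac1{16}+\frac1{16})=2p$.

A \emph{sweep} is a pass of order $k$ with parameter $\delta/(2N)$, on a band whose length is a multiple of $c^2N^{k+1}$. Its miss probability is at most $\delta$. Within a sweep, a visit is determined by its node and its \emph{address}, the sequence of choices ``first'' or ``second'' that leads to it. Each pair is contained in fewer than $2^{k+1}$ passes.

The sweep and all second passes are their own \emph{leaders}. A first pass has the same leader as the pass to which its visit belongs. Thus nothing happens below the node of a pass between the start of its leader and its own start.

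Let a leader have band length $L'$ and parameter $p'$. A visit reached from it through $e-1$ first passes has a band $J$ of length $L'/N^e$. Its parameter $p$ satisfies
\begin{equation}\label{rate}
 pL'/|J|\;=\;pN^e\;=\;4^{e-1}Np'\;\in\;[\delta/2,\,4^k].
\end{equation}

\subsection{Shares of Holes}
Fix a sweep at a node $z_0$ on a band of length $L$, and write $\sigma:=\sigma(z_0)$. Let $O$ be the sand below $z_0$ at the start. Let $0<\theta\le\frac12$, and let $\cP$ be a set of pairs contained in the sweep. We assume that $\cP$ is chosen before the sweep, and that its pairs are then pure with $D\ge\theta$. Until Section \ref{secPers}, ``pair'' means a member of $\cP$.

For each point, take the smallest cell around it that meets $O$, and \emph{label} the point with a fixed grain of $O$ in that cell. If a cell meets $O$, all its points have labels in that cell. In particular, the points in the cell of a pure pair have labels below its node. For $T\subseteq O$, let $H(C,T)$ be the current length of the holes in $C$ with labels in $T$.

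We assign \emph{shares} $y\ge0$ to the pairs contained in a pass. They are \emph{backed by} $T$ if
\begin{equation}\label{backed}
 \int_{\text{pure pairs inside }C}y\;\le\;H(C,T)
\end{equation}
whenever $C$ is the cell of a pure pair contained in the pass. This is a packing condition of Carleson type.

Backing persists where nothing is called. Suppose that $y$ is backed by $T$ at some time. Let $\cQ$ be a set of pairs that are pure at a later time, with no leaf below their nodes called in between. Let $T'$ include all grains of $T$ below these nodes. Then at the later time
\begin{equation}\label{persist}
 \int_{\text{pairs of }\cQ\text{ inside }C}y\;\le\;H(C,T')\qquad\text{for every cell }C.
\end{equation}
This follows by applying (\ref{backed}) to the maximal cells of these pairs, which are disjoint and unchanged.

Each leader starts with an \emph{input} $(y_0,T)$, where $y_0$ is backed by $T$. The input of the sweep is $y_0=\theta/L$ and $T=O$. It is backed because each of the at most $L$ heights contributes at most $H(C,O)/L$ to (\ref{backed}). Every pass uses the input of its leader.

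When a pass ends, we define its \emph{output} $(y,T^+)$. Here $T^+$ consists of the grains of $T$ that are below the node of the pass, but not below a node called by the pass. The input of a second pass is the output of the preceding first pass, with positive shares rounded down to the form $(\theta/L)Y^{-a}$, $a$ an integer. The output shares $y$ depend on two tests, both made at the end of the pass.

\paragraph{Block test.}
Take a visit of the pass with part $(t,t']$ and parameter $p$, a cell $C$ of height $t+c$, and a value $u$. Let $O_C$ be the grains of $C\cap O$ below the node of the visit. A \emph{donor} is a pair contained in the leader that has input share $u$, has height at most $t$, has its grain in $O_C$ below a blocked node, and is still pure. The test \emph{succeeds} if the donors have measure at least
\[
 pL'|O_C|/N,
\]
where $L'$ is the band length of the leader. The block test of a pair $(g,h)$ contained in the visit is the one with $g\in C$ and $u=y_0(g,h)$.

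\paragraph{Coin test.}
This applies to passes of positive order. For a pair contained in one of the visits, let $y_1$ be its share after the first pass of that visit. Let $y_2$ be its share after the second pass, or $y_1$ if there is none.

Each pair also carries a \emph{weight} $w$, equal to $1$ at the start of the sweep. Its \emph{key} lists the values $(y_1,w)$ at the coin toss of this visit and at the earlier coin tosses of all enclosing visits. A \emph{group} consists of the pairs of this pass that were pure at their coin toss and have the same height, the same key, and grains in the same cell $C'$ of height $t'+c$. Here $(t,t']$ is their part.

A group is \emph{tested} if its part is not the top part and all of $C'\cap O$ lies below the node of the pass. A tested group $G$ \emph{fails} if its members that had no second pass and are still pure have measure less than $|G|/64$. The weights in a failing group are multiplied by $64/63$. A tested group with $|G|<\tau|C'|$ is \emph{thin}, and its weights are set to $0$.

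\paragraph{Output shares.}
Each pair gets a provisional share $y'$ by the first rule that applies:
\[
\begin{array}{lll}
 \text{(a)}&\text{it is contained in no visit of the pass:}&y'=y_0/Y;\\
 \text{(b)}&\text{its block test succeeds:}&y'=y_0/Y;\\
 \text{(c)}&\text{the order is }0\text{:}&y'=0;\\
 \text{(d)}&\text{it is not in a failing group:}&y'=y_1/64;\\
 \text{(e)}&\text{otherwise:}&y'=y_2.
\end{array}
\]
Let $l$ be the length of a part. For each grain and each positive value of $y'$, we \emph{drop} the $l$ lowest pure pairs with that grain and value, or all of them if there are fewer. Dropped pairs get $y=0$. All others get $y=y'/4$.

\paragraph{The output is backed by $T^+$.}
We use induction on the order. Let $C$ be the cell of a pure pair of height $h$. Let $\cQ$ be the pure pairs of the pass inside $C$ that lie in parts below the part of $h$. A grain has at most $l$ pairs in the part of $h$. So, because of the dropped pairs, the left side of (\ref{backed}) is at most $\frac14\int_{\cQ}y'$. It suffices to show that each of the rules (a), (b), (d), (e) contributes at most $H(C,T^+)$ to $\int_{\cQ}y'$.

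For (a) this is (\ref{persist}), applied to the input from the start of the leader.

For a part $J$, let $T_J$ be the grains of $T$ that are below the node of one of the visits on $J$, but not below a node called by that visit. The sets $T_J$ are disjoint subsets of $T^+$. We bound the contribution of each remaining rule in a lower part $J$ by $H(C,T_J)$. Since $h$ is admissible, the test cells of the pairs concerned lie in $C$. Since $C$ is the cell of a pure pair, their groups are tested.

For (b), take a successful block test with cell $C_0$ and value $u$. The pairs relying on it receive at most $u|J||O_{C_0}|/Y$ in total. By (\ref{rate}) and $Y\ge2N/\delta$, this is at most the total input share of its donors. No leaf below the node of a donor has been called since the leader started. The grains of $T$ below that node belong to $T_J$. So (\ref{persist}) gives the bound.

For (d), the members of a group have a common value $y_1$. A group that did not fail receives at most the total $y_1$-share of its pure members without a second pass. Apply (\ref{persist}) to these members, from the end of their first pass.

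For (e), apply (\ref{persist}) to $y_2$, from the end of the visit. In all three cases, different visits use disjoint sets of labels. This completes the induction.

\paragraph{Size of the shares.}
Output shares never exceed input shares. Let $\nu$ be the number of coin tests that a pair fails during a pass of order $j$, including the final test. Then
\begin{equation}\label{size}
 y=0\qquad\text{or}\qquad y\;\ge\;y_0\,2^{-8(j+1)}\,Y^{-1-3\nu}\;\ge\;y_0\,Y^{-2-3\nu}.
\end{equation}
This is clear for (a)--(c), and (d) loses a factor $2^8$ relative to $y_1$. In (e), suppose that $y_2>0$ and that the second pass contains $\nu_2$ failures. Rounding and induction give $y_2\ge y_1Y^{-3-3\nu_2}$. The final failure pays for the factor $Y^{-3}$.

As $\nu<2^{k+1}$, provisional and output shares take at most $4^k$ positive values. In particular there are only $2^{O(\kappa^2)}$ keys.

\subsection{Upper Bound for the Number of Failures}
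We claim that the total weight of the pure members of a group, just after the tests of its pass, is at most the total weight of the group at its coin tosses.

Use induction on the order. During a second pass, the members go through a succession of inner groups. Each inner group is contained in the given one, because its cell is contained in $C'$ and its key extends the given key. So second passes do not increase the total weight of the pure members that undergo them. This proves the claim for groups that do not fail. It is trivial for thin groups.

Now let $G$ fail without being thin. By fairness, its members without a second pass have measure at least $|G|/32$. Those among them that are still pure have measure less than $|G|/64$. All members had the same weight at their coin toss. So at least $1/64$ of the weight has disappeared, which pays for the factor $64/63$. This proves the claim.

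Applying the claim to the outermost groups in succession, we get at the end of the sweep
\begin{equation}\label{weight}
 \int_{\text{pure pairs}}w\;\le\;|\cP|.
\end{equation}

From now on, $\nu$ counts the failures of a pair in the whole sweep. Call a pair \emph{relevant} if at the end it is pure and has $D<\frac12$. Call a relevant pair \emph{regular} if
\begin{enumerate}
\item it was never dropped;
\item it was never in a thin group, and never had $|O_C|<\tau|C|$ in its block test;
\item $\nu\le q$.
\end{enumerate}
The first condition excludes measure at most $2^{k+1}4^k\sigma L/N$.

For the second condition, let $V$ be the union of the cells of relevant pairs, so that $|V|\le2\sigma$. For each grain, set aside the part of the sweep that contains its highest relevant pair. This costs at most $\sigma L/N$. All test cells of the remaining relevant pairs lie in $V$. For each height, address and key, thin groups and sparse block cells in $V$ account for measure at most $2\tau|V|$. The total is at most $2^{O(\kappa^2)}\tau\sigma L$.

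A pair that satisfies the second condition has $w=(64/63)^\nu$. By (\ref{weight}), the third condition then excludes at most $(63/64)^q\sigma L\le c^{-9}\sigma L$. Altogether,
\begin{equation}\label{irregular}
 |\{\text{relevant pairs that are not regular}\}|\;\le\;2c^{-9}\sigma L.
\end{equation}

\subsection{Upper Bound for the Pairs without a Share}
Call a regular pair \emph{lost} if its final share is $0$. We trace the origin of this zero. Suppose that the pair has positive input share and zero output share in some pass. Then it lies in a visit in which its block test does not succeed. Moreover, either the order is $0$, or $y_1=0$, or it fails the coin test with $y_1>0=y_2$. In the last two cases we continue in the first or the second pass, respectively.

This gives nested visits of orders $k,\ldots,0$. They belong to $f\le q+1$ successive leaders. Let $e_i$ of them belong to the $i$th leader, and let the pair have input share $u_i=(\theta/L)Y^{-a_i}$ there. By (\ref{size}),
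\[
 e_1+\dots+e_f=k+1,\qquad 0=a_1\le\dots\le a_f\le3(f-1)+3\nu\le6q.
\]
The sequence of the $(e_i,a_i)$ is the \emph{type} of the pair. There are at most $2^{k+7q+1}$ types.

Fix a type. For each $i$, it determines the address of the last of these visits under the $i$th leader. Hence it determines the parameter $p_i$ and the band length $L/N^{e_1+\dots+e_i}$ of that visit. Cut the band of the sweep into \emph{$i$-bands} of this length. Let $J_i(h)$ be the $i$-band containing $h$, and let $J_0(h)$ be the whole band.

An $i$-band $(t,t']$ is \emph{exposed} for a grain $g$ if a visit with that address is run on it above $g$, and the cell $C\ni g$ of height $t+c$ has the following properties: $O_C=C\cap O$, $|O_C|\ge\tau|C|$, and the block test for $C$ and $u_i$ does not succeed. For a lost pair $(g,h)$ of our type, all of $J_1(h),\ldots,J_f(h)$ are exposed.

Let $s_i$ be the number of exposed $i$-bands within $J_{i-1}(h)$ that lie above $J_i(h)$. Call $\sum_ip_is_i$ the \emph{risk} of $(g,h)$. We bound the measure of the lost pairs of our type in three cases.

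\emph{Case 1: $g$ lies below a blocked node in one of the visits counted in the risk.} Then the pair is a donor in an unsuccessful block test. Summing the thresholds of these tests over all $i$-bands and all $i$, and using (\ref{rate}), we get measure at most $f4^k\sigma L/N$.

\emph{Case 2: there is no such blocked node, and the risk exceeds $2k$.} Fix $h$. The bands that can be counted in the risk are disjoint, and we go through them from the top down. Start with $Z=1$ on $O$. When an $i$-band is exposed for $g$, set $Z(g)=0$ if $g$ lies below a blocked node of that visit, and divide $Z(g)$ by $1-p_i/2$ otherwise.

Before this step, $Z$ is constant on the set $O_C$ concerned, because its grains share all higher cells and nodes. By fairness, at least a fraction $p_i/2$ of $O_C$ is blocked. So $\int_OZ$ never increases. In the present case we end with $Z(g)\ge e^k$. The measure is therefore at most $e^{-k}\sigma L$.

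\emph{Case 3: the risk is at most $2k$.} Fix $g$. The vector $(\lfloor p_is_i\rfloor)_i$ has at most $\binom{2k+f}{f}\le(9/8)^{2k}9^f$ values. Each value allows at most $\prod_i(2/p_i)$ vectors $(s_i)_i$, and each such vector determines $J_f(h)$. By (\ref{rate}), $\prod_ip_iN^{e_i}\ge\delta\,4^k\,128^{-f}$. So the fraction of possible heights $h$ is at most
\[
 \frac{(9/8)^{2k}\,18^f}{\prod_ip_iN^{e_i}}\;\le\;\Big(\frac{81}{256}\Big)^k\,\frac{2304^f}{\delta}.
\]

Summing the three cases over all types, with $k=100q$, gives
\begin{equation}\label{lost}
 \frac{|\{\text{lost pairs}\}|}{\sigma L}\le
 2^{k+7q+1}\Big[\frac{q+1}{8^k}+e^{-k}+\Big(\frac{81}{256}\Big)^k\frac{2304^{q+1}}{\delta}\Big]\le c^{-9}.
\end{equation}

\subsection{Persistence under a Sweep}\label{secPers}
Define $\alpha$ and $\eps$ by
\[
 Y^{3\alpha}=\tfrac{64}{63},\qquad\eps^{-\alpha}=c^7.
\]
Then $1/\alpha=O(\kappa)$ and $\log(1/\eps)=O(\kappa^2)$. The \emph{potential} of a set $\cQ$ of pairs is
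\[
 \Phi(\cQ)\;:=\;\int_{\text{pure pairs of }\cQ}\max(D,\eps)^{-\alpha}.
\]
The integrand lies between $1$ and $c^7$.

\begin{theorem}[Persistence of holes]\label{thSweep}
Let a sweep be run at $z$ on a band of length $L$. Let $\cQ$ be a set of pairs contained in it, present and chosen before it starts. If all samples are fair, then
\[
 \Phi_{\rm after}(\cQ)\;\le\;3\,\Phi_{\rm before}(\cQ)+\sigma(z)L.
\]
\end{theorem}

Pairs that start impure, or with $D\le\eps$, cannot gain potential. Split the others into $O(\kappa^2)$ classes $\cP$ by the condition $\theta<D\le2\theta$, where $\theta$ is a power of $2$. We apply the preceding analysis to each class.

By (\ref{size}), a regular pair that is not lost has final share at least $(\theta/L)Y^{-2-3\nu}$. For a fixed $\nu\le q$, consider those of these pairs that end with $D<\theta Y^{-3-3\nu}$. Their maximal cells have total length at most $2\sigma$. Applying (\ref{backed}) to these cells shows that the pairs have measure at most $2\sigma L/Y$.

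Together with (\ref{irregular}) and (\ref{lost}), this shows that all relevant pairs outside a set of measure $4c^{-9}\sigma L$ satisfy
\[
 D^{-\alpha}\;\le\;\theta^{-\alpha}\big(\tfrac{64}{63}\big)^{\nu+1}\;=\;\tfrac{64}{63}\,\theta^{-\alpha}w.
\]
Pure pairs that are not relevant have $D^{-\alpha}\le\theta^{-\alpha}$. By (\ref{weight}), the final potential of the class is at most $(1+\frac{64}{63})\theta^{-\alpha}|\cP|+4c^{-2}\sigma L$. Its initial potential is at least $(2\theta)^{-\alpha}|\cP|$. Summing over the classes proves Theorem \ref{thSweep}. \hfill$\Box$

\section{Separation Bounds}\label{secSep}

Theorem \ref{thSweep} concerns sand that is present before a sweep. We now deliver the sand of each node in many small portions, so that a cell can become full only after surviving later sweeps.

\subsection{Tours}\label{secTour}
Put $r:=\kappa+2$, $R:=c^{13}$ and $p:=c^{-4}$. Let $L_i:=c^2N^{k+1}R^i$ and $m:=L_r=2^{O(\kappa^2)}$.

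An \emph{$i$-tour} is a procedure on a band of length $L_i$. A $0$-tour calls all bottom nodes from left to right. An $(i+1)$-tour consists of two \emph{rounds} $b=0,1$. Each round cuts the band into $R$ equal \emph{segments} and runs the following procedure on them in series.
\begin{enumerate}
\item \emph{Reserve} each bottom node of the segment independently with probability $p$.
\item Run an $i$-tour, ignoring calls to reserved nodes. This is the \emph{opening}.
\item Run a sweep, ignoring calls to nodes already called in the opening.
\end{enumerate}
In round $b$, a call to a bottom node of the whole band is ignored unless the $(i+1)$st bit from the end of that node's path is $b$. Every tour has miss probability at most $R\delta=p$.

Run an $r$-tour at the root. A pair $(g,h)$ is \emph{early} if $g$ is created during a $0$-tour whose band contains $h$, and $D(g,h)\ge\frac14$ when that $0$-tour ends. We bound the potential of the early pairs, assuming that all samples are fair.

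\paragraph{Openings.}
Consider one round at a node $z$, on a band of length $L$. Write $\sigma:=\sigma(z)$, and let $O$ be the sand below $z$ at the start of the round. Fix $\theta$, and consider the pairs with grains in $O$ that start the round with $\theta<D\le2\theta$. Such a pair \emph{jumps} if, at the end of the opening containing it, it is pure with $D<\theta/(2R)$. Let $V_J$ be the union of the cells of the jumping pairs in the segment $J$. Then $|V_J|\le2\sigma$.

Suppose that $g\in V_J\cap O$ lies below a reserved node of $J$, and that $g\in V_{J'}$ for a lower segment $J'$. The run on $J'$ above $g$ starts only after the opening on $J$ has ended. At the end of that opening, the lower cell is therefore unchanged, with hole fraction greater than $\theta$. It lies in a maximal cell of $V_J$, whose hole fraction is less than $\theta/(2R)$. Hence such grains have measure at most $\sigma/R$ for each $J$.

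Apart from these exceptions, each grain is both in $V_J$ and below a reserved node of $J$ for at most one $J$. The reserved portions of the sets $V_J\cap O$ thus have total measure at most $2\sigma$.

For $J=(t,t']$, the set $V_J$ is a union of cells of height $t+c$. In each of them the grains of $O$ lie below a single node of height $t'$. Fairness now gives
\[
 \sum_J|V_J\cap O|\;\le\;4\sigma/p+2R\tau\sigma\;\le\;5\sigma/p.
\]
So the jumping pairs have measure at most $5\sigma L/(pR)=5c^{-9}\sigma L$. Summed over the $O(\kappa^2)$ classes with $D>\eps$, they contribute potential at most $\sigma L$. The potential of any other pair grows during its opening by a factor of at most $(4R)^\alpha\le2$.

\paragraph{Early pairs.}
We claim that the early pairs created in and contained in an $i$-tour at $z$ have, when it ends,
\begin{equation}\label{early}
 \Phi\;\le\;32^{i+1}\sigma(z)L_i.
\end{equation}
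For $i=0$ this holds because $4^\alpha\le2$.

For an $(i+1)$-tour, put $\phi:=32^{i+1}$ and count in units of $\sigma(z)L_{i+1}$. In one round, the quantities $\sigma(z')L_i$ of the segment runs at nodes $z'$ sum to at most one unit. A pair can gain potential only during a segment run that contains it.

In round $0$, the openings create potential at most $\phi$. By Theorem \ref{thSweep}, the sweeps raise it to at most $3\phi+1$. In round $1$, the openings raise this to at most $2(3\phi+1)+1$, and they create at most $\phi$ more. After the sweeps we have at most $3(7\phi+3)+1\le32\phi$. This proves (\ref{early}).

\subsection{Most Nodes Have No Full Cell}
A node $x$ of height $h$ has a \emph{full cell} if some cell of height $h$ contains only sand below $x$ and has hole fraction at most $\eps$.

\begin{theorem}[Few full cells]\label{thFull}
Against every opponent there are a sequence of calls and a height $h\ge1$ with the following property. At least half of the nodes of height $h$ have had at least half of their leaves called, but have no full cell.
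\end{theorem}

Run the $r$-tour, and let $x$ have admissible height $h$. In a single $0$-tour whose band contains $h$, the leaves called below $x$ have $r$ path bits prescribed by the enclosing rounds. These bits lie below $x$ because $h$ is admissible and $r<c$. Their positions are distinct modulo $c^2$. So that $0$-tour creates sand of length at most $c2^{h-r}=2^h/4$ below $x$.

Call sand below $x$ \emph{late} if it is created outside these $0$-tours. For a leaf to be late, one of fewer than $2^{r+1}=8c$ openings must fail to call its ancestor. Each does so with probability at most $2p$. Hence the late sand has expected length at most $16c^{-2}2^h$. It reaches $2^h/4$ with probability at most $64c^{-2}$.

Suppose that $x$ has a full cell and less than $2^h/4$ late sand. Consider the grains in this cell at the first moment when it is at least half covered. Those that are not late have measure at least $2^h/4$. Each of them was created in a $0$-tour that began with the cell less than half covered, and so ended with $D\ge\frac14$. Thus $x$ contributes at least $c^72^h/4$ to the final potential of the early pairs.

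If all samples are fair, that potential is $O(c^6m2^m)$ by (\ref{early}). At least half of all heights are admissible. So the fraction of such nodes, averaged over the admissible heights, is $O(1/c)$.

Finally, the probability that fewer than half of the leaves of a node are called is at most $2p$. The expected fraction of nodes violating the conclusion, averaged over the admissible heights, is therefore $o(1)$. Some outcome and some height prove Theorem \ref{thFull}. \hfill$\Box$

\subsection{Separation of $\Km$ and $\KM$}

\begin{theorem}[Separation]\label{thMain}
There are absolute constants $C,a>0$ with the following properties.
\begin{itemize}
\item[(i)] For every large $\kappa$ there are $s\le d\le2^{C\kappa^2}$ such that, against every allocator on the binary tree of depth $d$, some sequence of $2^s$ requests forces $|A(\text{\rm root})|\ge2^{s+\kappa-1}$.
\item[(ii)] For every finite alphabet with at least two letters, every universal monotone machine and every string $y$, and for all sufficiently large $n$, there is an extension $x$ of $y$ with $\ell(x)\le n$ and
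\[
 \Km(x)-\KM(x)\;\ge\;a\sqrt{\log n}.
\]
\end{itemize}
\end{theorem}

On these strings, no single program accounts for more than a fraction $2^{-a\sqrt{\log n}}$ of $M(x)$. The G\'acs--Day bound left open the possibility that the shortest program always accounts for an inverse polylogarithmic fraction. Part (ii) rules this out. Part (i) is purely combinatorial, and it holds for allocators of unlimited computational power.

\subsection{Proof of Theorem \ref{thMain}}
For (i), we show by induction on $j\le\lceil2c/\eps\rceil$ that $2^{jm}$ requests in depth $j(m+1)$ can force
\[
 |A(\text{root})|\;\ge\;(j\eps/4)\,2^{jm}.
\]
The case $j=0$ is trivial. For the step from $j$ to $j+1$, put $u:=2^{jm}$ and $v:=j\eps/4\le c/2$. Regard each child of the root as the root of a tree of height $m$, whose leaves carry subtrees of depth $j(m+1)$.

To \emph{call} such a leaf, make $u$ requests in its subtree that force its set to have length at least $vu$. This is possible by induction, since the allocator, continued from its current state, is an allocator for the subtree. Take a subset of length exactly $vu$ as the sand of the leaf. Fix these choices for every history. With $u/2$ as the unit of length, they define an opponent in the sand model.

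Apply Theorem \ref{thFull} below the left child. Each of the at least $2^{m-h-1}$ nodes $x$ that it provides has $\#x\ge2^{h-1}u$. So $A(x)$ contains a cell that has height $h$ in our units. By disjointness, this cell contains only sand below $x$. It is not full, so more than a fraction $\eps$ of it consists of holes.

These cells are disjoint. The set of the left child therefore contains all the sand and, in addition, holes of total length at least $\eps2^{m-2}u$. Now call leaves below the right child until $2^m$ calls have been made in total. Their sand is disjoint from the set of the left child. We obtain $|A(\text{root})|\ge(v+\eps/4)2^mu$, which completes the induction.

At $j=\lceil2c/\eps\rceil$ the ratio of space to requests is at least $c/2$. The depth is $2^{O(\kappa^2)}$, because $m$ and $1/\eps$ are. This proves (i).

For (ii), confine the allocator to $[0,2^{s+\kappa-2})$, and let it lose when it has no legal reply. This is a finite game of perfect information. By (i) the allocator has no winning strategy. So the client has one, and exhaustive search finds suitable $d$, $s$ and such a strategy from $\kappa$.

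Let this strategy play against $U$. Identify each program $\pi$ of length at most $s+\kappa-2$ with the corresponding cell of height $s+\kappa-2-\ell(\pi)$. For a node $z$, viewed as a binary string, let $A(z)$ be the union of the cells of the programs found so far to print an extension of $yz$. These sets obey the first two rules of the game. After each request, the client waits until the third rule holds as well.

Since the strategy wins, at some point it waits forever. For the final counts there are then a node $z$ and a height $h$ such that $\#z\ge2^h$, but $A(z)$ never contains a cell of height $h$. Hence
\[
 \Km(yz)\;>\;s+\kappa-2-h.
\]

Put $\rho_\kappa(yz'):=2^{-s}\#z'$ for all nodes $z'$. Give the prefixes of $y$ the value $\rho_\kappa(y)$, and all other strings the value $0$. This is a semimeasure, enumerable uniformly in $\kappa$. So $M$ dominates $\sum_\kappa\kappa^{-2}\rho_\kappa$, and
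\[
 \KM(yz)\;\le\;s-h+2\log\kappa+O(1).
\]
The gap at $x=yz$ is at least $\kappa-2\log\kappa-O(1)$, where the constant depends only on $U$ and $y$. Given $n$, choose $\kappa=\lfloor\sqrt{(\log n-1)/C}\rfloor$. For large $n$ we have $\ell(x)\le\ell(y)+n/2\le n$, and the gap is at least $\kappa/2$. This proves (ii). \hfill$\Box$

\section{Consequences and Generalizations}\label{secGen}

\subsection{Infinite Sequences}
For each $n_0$, consider the sequences that have a prefix $x$ with $\ell(x)\ge n_0$ and $\Km(x)-\KM(x)\ge a\sqrt{\log\ell(x)}$. They form an open set, which is dense by Theorem \ref{thMain}(ii). So a comeager set of sequences has
\[
 \Km(x_{1:n})-\KM(x_{1:n})\;\ge\;a\sqrt{\log n}\qquad\text{for infinitely many }n.
\]
By Levin's theorem \cite{Lev73}, none of these sequences is random for a computable measure.

\subsection{Prediction by Minimum Description Length}
The one-part MDL predictor of \cite{Hut06} gives the next symbol the score $2^{\Km(x_{<t})-\Km(x_{1:t})}$. Its cumulative logarithmic loss telescopes to $\Km(x_{1:n})$, and that of $M$ telescopes to $\KM(x_{1:n})$. Its worst-case regret against the mixture within $n$ steps is therefore $\Omega(\sqrt{\log n})$.

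The same holds for two-part code lengths. For every computable measure $\mu$ we have $\Km(x)\le K(\mu)-\log\mu(x)+O(1)$, where $K$ is prefix complexity \cite[Thm.~4.5.4]{LV97}. On the strings of Theorem \ref{thMain}, even the best such code, chosen after seeing the data, exceeds $\KM(x)$ by $a\sqrt{\log n}-O(1)$.

\subsection{Miscellaneous}
We have not proved a matching upper bound. Our construction uses $\Theta(\kappa)$ scales, each separated from the next by a factor $2^{\Theta(\kappa)}$, so it cannot give more than the square root. The constants have not been optimized.

\section{Summary}
Replacing Solomonoff's mixture by the shortest program can cost $\Omega(\sqrt{\log n})$ bits on strings of length at most $n$. This is exponentially more than the G\'acs--Day bound. The proof shows that online allocation of nested intervals on a binary tree of depth $n$ can be forced to use $2^{\Omega(\sqrt{\log n})}$ times the space requested. The separation holds for every finite alphabet and every universal monotone machine, and it occurs infinitely often along a comeager set of sequences.

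\end{document}
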